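# NO-GAP KUHN-TUCKER CONDITIONS OF EVERY ORDER FOR SMOOTHLY REPRESENTABLE CONVEX SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex set-valued optimization problem is considered in finite-dimensional spaces. The epigraphs of the objective and constraint maps are assumed to be described by finitely many smooth convex inequalities, with bounded auxiliary variables allowed in the analytic ones. At an interior point of the domains and under Slater's condition, it is proved for every $m\ge2$ that a point pair is a strict minimizer of order $m$ if and only if the $m$th-order Kuhn-Tucker inequality of Xu and Peng holds strictly along all critical tuples with unit first direction. The same inequality gives the best growth constant, and the exact order of growth, when finite, is an integer. The proof rests on a curve selection lemma for convex inequalities in which no fractional powers occur. For every nonpolyhedral ordering cone $K$, the criterion is shown to fail at order four for a convex polynomial problem with constraint cone $R_+\times K$.

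**Key words:** *set-valued optimization, higher-order tangent derivative, Kuhn-Tucker condition, strict minimizer, curve selection*

**Mathematics Subject Classification:** *90C29, 90C46, 49J53, 90C25, 32B20*

## 1 Introduction

A necessary optimality condition is said to have no gap if making its inequality strict characterizes a rate of growth of the objective. At order two there is a well-developed theory of such conditions. Ben-Tal and Zowe [3] derived necessary and sufficient conditions by testing along parabolas. Bonnans, Cominetti and Shapiro [5] and Mohammadi, Mordukhovich and Sarabi [13] identified classes of sets for which parabolas detect quadratic growth.

At higher orders the results are of two kinds. Hoffmann and Kornstaedt [8], Penot [14] and Gorokhovik [7] studied conditions based on higher-order variations and tangent sets, and Li, Teo and Yang [9] gave Fritz John conditions of this kind for set-valued maps. These conditions test the problem along arcs $\hat x+tu_1+\cdots+t^mu_m$. Such arcs, with $u_1\ne0$, can miss the true rate of growth even for a polynomial in two variables. On the other hand, Studniarski [16] characterized growth of order $m$ by directional lower limits of the growth quotient itself, and Flores-Bazán and Jiménez [6] developed strict efficiency for set-valued maps. Pham [15] determined the growth of a semialgebraic function from fractional power expansions along its tangency variety. The characterizations in [15, 16] are exact, but they are not multiplier rules on higher-order tangent sets.

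Xu and Peng [17] introduced the higher-order $M$-tangent derivative in order to obtain a Kuhn-Tucker inequality in which the objective and the constraint are differentiated separately. Their sufficient condition assumes convexity and concludes weak minimality, whatever the order $m$ may be. This leaves the question of what the inequality of order $m$ certifies beyond the inequality of order one.

The aim of this paper is to answer this question for finite-dimensional convex problems whose epigraphs are smoothly representable in the sense of Definition 2.2. At an interior point of the domains and under Slater's condition, the strict inequality of order $m$ characterizes growth of order $m$ in a full neighborhood and gives the exact constant (Theorem 4.6). Only $m-1$ directions are used, and neither strict complementarity nor uniqueness of multipliers is needed. To our knowledge, the result for arbitrary $m$ is new even for smooth convex programs with one objective. Theorem 4.10 shows that it cannot be extended to constraint cones $R_+\times K$ with $K$ nonpolyhedral.

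The main step is Proposition 3.2. If an arc with fractional exponents solves a system of analytic convex inequalities, then each exponent can be rounded up to an integer, provided that the coefficients are enlarged in a suitable order. The closest earlier result known to us is the theorem of McNeal [11] and Boas and Straube [4] that the order of contact of complex curves with a smooth convex hypersurface is determined by complex lines. For systems of inequalities lines do not suffice (Example 4.9). We also use the familiar fact that a convex polynomial which is constant on a segment is constant in that direction; see Belousov and Klatte [2] for this circle of ideas.

## 2 Basic Concepts

Throughout the paper, $X=R^n$ with $n\ge1$, and $Y$, $Z$ are finite-dimensional normed spaces. An *ordering cone* is a closed convex pointed cone with nonempty interior. We fix ordering cones $C\subset Y$ and $D\subset Z$, with dual cones $C^*$ and $D^*$, and vectors $e\in\mathrm{int}C$, $e'\in\mathrm{int}D$. For $F:X\to2^Y$ we write

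$$\mathrm{dom}F=\{x:F(x)\neq\emptyset\},\qquad \mathrm{epi}F=\{(x,y):y\in F(x)+C\}.$$

The set $\mathrm{epi}G$ of a map $G:X\to2^Z$ is defined in the same way with $D$.

All asymptotic statements refer to $t\to0^+$. The notation $\varphi(t)\le o(t^N)$ means $\max\{\varphi(t),0\}=o(t^N)$, and similarly for $O$. An *analytic arc* is a convergent power series in $t$ with vector coefficients. It *lies in* a set if it does so for all small $t\ge0$. We put $\mathbf 1=(1,\dots,1)$.

**Definition 2.1** ([1, 17])**.** Let $\hat q=(\hat x,\hat y)\in\mathrm{epi}F$ and $q_i=(u_i,v_i)\in X\times Y$, $i=1,\dots,m-1$. Consider the relation

$$\hat q+t_kq_1+\cdots+t_k^{m-1}q_{m-1}+t_k^m(u'_k,v'_k)\in\mathrm{epi}F\quad\text{for all large }k.\tag{2.1}$$

The contingent set $T^{(m)}(\mathrm{epi}F,\hat q,q_1,\dots,q_{m-1})$ consists of all $(u,v)$ such that (2.1) holds for some $t_k\to0^+$ and $(u'_k,v'_k)\to(u,v)$.

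The $M$-tangent derivative $M^{(m)}F(\hat q,q_1,\dots,q_{m-1})(u)$ consists of all $v$ such that, for every $t_k\to0^+$ and every $u'_k\to u$, relation (2.1) holds for some $v'_k\to v$.

We now specify the class of sets to be considered.

**Definition 2.2.** A *convex analytic piece* in $R^N$ is a set

$$\{q:\text{there is }\omega\text{ with }(q,\omega)\in\Pi\text{ and }a_i(q,\omega)\le0\text{ for all }i\},\tag{2.2}$$

where $\Pi$ is a compact convex polyhedron and the finitely many functions $a_i$ are real analytic near $\Pi$ and convex on $\Pi$. The variable $\omega$ may be absent.

A convex set $Q\subset R^N$ is *smoothly representable* at $\hat q\in Q$ if, for some open convex neighborhood $B$ of $\hat q$,

$$Q\cap B=\{q\in Q'\cap B: b_j(q)\le0\text{ for all }j\}.$$

Here $Q'$ is a convex set which is a finite union of convex analytic pieces, the finitely many functions $b_j$ are convex and $C^\infty$ on $B$, and some $q^\circ\in Q'\cap B$ satisfies $b_j(q^\circ)<0$ for all $j$.

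**Example 2.3.** Let $C=\{y:c_j(y)\ge0\text{ for all }j\}$ be polyhedral, with nonzero linear forms $c_j$. The epigraph of $F$ is smoothly representable at each of its points in the following cases.

(a) $F(x)=\{f(x)\}$, where $f$ is $C^\infty$ and $C$-convex. One takes $b_j(x,y)=c_j(f(x)-y)$ and a box for $Q'$.

(b) $F(x)=\{f(x,\omega):(x,\omega)\in\Pi,\ h_i(x,\omega)\le0\text{ for all }i\}$, where the $c_j\circ f$ and $h_i$ are analytic near the compact convex polyhedron $\Pi$ and convex on it. This is the outcome map of a two-stage convex problem.

(c) $F(x)=\{f(x)\}$, where $f$ is $C$-convex and polynomial on each cell of a finite polyhedral subdivision of $X$.

We shall use two known results.

**Lemma 2.4** (Curve selection [10])**.** *Let a set $A$ be defined near $a\in\mathrm{cl}A$ by finitely many strict or nonstrict real analytic inequalities. Then there is an analytic arc $\zeta$ with $\zeta(0)=a$ and $\zeta(\tau)\in A$ for all small $\tau>0$.*

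**Lemma 2.5** (Mirkil [12])**.** *If a closed convex cone in a finite-dimensional space is not polyhedral, then one of its linear images is not closed.*

## 3 Analytic Arcs and the Higher-Order M-Tangent Derivative

In this section we show that sequences in a smoothly representable set can be replaced by arcs which are analytic in the same parameter. We begin with a property of convex polynomials.

**Lemma 3.1.** *Give the variables $\eta_1,\dots,\eta_k$ pairwise distinct weights $\delta_1,\dots,\delta_k$ in an abelian group. Let $H\ne0$ be a real polynomial without constant or linear terms, all of whose monomials have the same weight $\delta$. If $H$ is convex on the open positive orthant, then $H(\mathbf 1)>0$.*

*Proof.* By continuity, $H$ is convex on the closed orthant. It is nonnegative there, because $H(0)=0$ and $\nabla H(0)=0$.

Suppose that $H(\mathbf 1)=0$. Then $H$ vanishes on the segment $[0,\mathbf 1]$, and hence on the whole line through it. For $\eta\ge0$ and $s\ge0$,

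$$0\le H(\eta+s\mathbf 1)\le\tfrac12H(2\eta)+\tfrac12H(2s\mathbf 1)=\tfrac12H(2\eta).$$

A polynomial in $s$ which is bounded on $[0,\infty)$ is constant. Therefore $\sum_l\partial_lH$ vanishes on the orthant, and so identically.

All monomials of $\partial_lH$ have weight $\delta-\delta_l$, and these weights are distinct for distinct $l$. Thus every $\partial_lH$ is zero. This gives $H=0$, a contradiction. □

Let $\xi(t)$ be a convergent power series in $t^{1/r}$ with vector coefficients, where $r$ is a positive integer. Grouping its exponents according to their residues modulo $1$, we can write

$$\xi(t)=d_0(t)+\sum_{l=1}^{r-1}t^{-l/r}d_l(t),$$

where the $d_l$ are analytic arcs and $d_l(0)=0$ for $l\ge1$. For real numbers $\rho_1,\dots,\rho_{r-1}$ define

$$\xi_\rho(t)=d_0(t)+\sum_{l=1}^{r-1}\rho_ld_l(t).$$

This is an analytic arc with $\xi_\rho(0)=\xi(0)$.

**Proposition 3.2.** *Suppose that $\xi(t)$ lies in a convex polyhedron $\Pi$ for small $t>0$. Let finitely many $C^\infty$ functions $g(t,\xi)$ be given near $(0,\xi(0))$. Assume that, for small $t>0$, they are convex in $\xi$ on the intersection of $\Pi$ with a fixed ball about $\xi(0)$, and that each is of one of the following types:*

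(i) *$g(t,\xi(t))\le o(t^N)$ for an integer $N\ge0$, which may depend on $g$;*

(ii) *$g$ is analytic and $g(t,\xi(t))\le0$ for small $t>0$.*

*Then there is $\rho$ such that $\xi_\rho$ lies in $\Pi$, each function of type* (i) *satisfies $g(t,\xi_\rho(t))\le O(t^{N+1})$, and each function of type* (ii) *satisfies $g(t,\xi_\rho(t))\le0$ for small $t\ge0$.*

*Proof.* Add the affine functions defining $\Pi$ to the list, as functions of type (ii). For a function $g$ of the list, consider the Taylor series in $t$

$$g\Big(t,d_0(t)+\sum_{l\ge1}s_ld_l(t)\Big)\sim\sum_{p,\alpha}c_{p,\alpha}t^ps^\alpha.\tag{3.1}$$

Since $d_l(0)=0$ for $l\ge1$, only terms with $|\alpha|\le p$ occur. Define the *level* of such a term to be

$$p-\frac1r\sum_ll\alpha_l.$$

The level is at least $p/r$, so only finitely many terms have level below a given bound. Put

$$\xi(t,\eta)=d_0(t)+\sum_{l\ge1}t^{-l/r}\eta_ld_l(t).$$

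Then $\xi(t,\mathbf 1)=\xi(t)$ and $\xi(t,\eta)-\xi(0)=O(t^{1/r})$. By Taylor's formula for $g$ at $(0,\xi(0))$, substituting $s_l=t^{-l/r}\eta_l$ in (3.1) gives the asymptotic expansion of $g(t,\xi(t,\eta))$. Substituting $s=\rho$ gives that of $g(t,\xi_\rho(t))$.

Two cases impose no condition on $\rho$. If the series (3.1) is zero, then $g(t,\xi_\rho(t))$ vanishes to infinite order, and it vanishes identically when $g$ is analytic. If $g$ is of type (i) and all levels exceed $N$, then all terms have $p\ge N+1$, so that $g(t,\xi_\rho(t))=O(t^{N+1})$.

In the remaining cases let $\beta$ be the least level of a nonzero term. Then

$$\Phi(\eta):=\lim_{t\to0^+}t^{-\beta}g(t,\xi(t,\eta))=\sum_{\text{level}=\beta}c_{p,\alpha}\eta^\alpha$$

is a nonzero polynomial, and the hypothesis on $g$ gives $\Phi(\mathbf 1)\le0$.

Give $\eta_l$ the weight $l/r$ in the group $\mathbb Q/\mathbb Z$. All monomials of $\Phi$ have weight $-\beta$, whereas $1,\eta_1,\dots,\eta_{r-1}$ have distinct weights. With the convention $\eta_0=1$, it follows that

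$$\Phi=c\,\eta_j+H$$

for some $j\in\{0,\dots,r-1\}$, where $H$ has no constant or linear terms. We claim that $c<0$.

First let $g$ be one of the affine functions defining $\Pi$. Then $H=0$, and the claim follows from $\Phi\ne0$ and $\Phi(\mathbf 1)\le0$. Hence each of these affine functions is either identically zero on $\xi(t,\eta)$, or negative there for every fixed $\eta>0$ and all small $t>0$. Consequently, for every fixed $\eta>0$, we have $\xi(t,\eta)\in\Pi$ for all small $t>0$.

Now let $g$ be arbitrary. The map $\eta\mapsto\xi(t,\eta)$ is affine, so passing to the limit in the convexity inequality shows that $\Phi$ is convex on the open orthant. The same is true of $H$. By Lemma 3.1, either $H=0$ or $H(\mathbf 1)>0$. In both cases $c<0$, which proves the claim.

Let $ct^{p_0}s_j$ be the corresponding term of (3.1), with $s_0=1$. Then $\beta=p_0-j/r$, and every nonzero term of (3.1) satisfies

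$$p\ge p_0+\frac1r\Big(\sum_ll\alpha_l-j\Big)>p_0-1.$$

Thus $p\ge p_0$. Moreover, $p=p_0$ implies $\sum_ll\alpha_l\le j$, so that $s^\alpha$ either equals $s_j$ or involves only $s_1,\dots,s_{j-1}$. If $j=0$, we obtain $g(t,\xi_\rho(t))=ct^{p_0}+O(t^{p_0+1})$, which is negative for small $t>0$. If $j\ge1$, we obtain

$$g(t,\xi_\rho(t))=t^{p_0}\big(c\rho_j+\pi(\rho_1,\dots,\rho_{j-1})\big)+O(t^{p_0+1})\tag{3.2}$$

with a polynomial $\pi$.

Choose $\rho_1,\dots,\rho_{r-1}$ successively. At step $j$, take $\rho_j$ so large that the coefficient in (3.2) is negative for each of the finitely many functions having this index $j$. Then all the required inequalities hold. □

**Corollary 3.3.** *Let finitely many functions $g_i(t,\xi)$ be analytic near $(0,\hat\xi)$ and convex in $\xi$ for $t>0$. If the system $g_i(t,\xi)\le0$ has solutions $(t_k,\xi_k)\to(0,\hat\xi)$ with $t_k>0$, then it has a solution $\xi(t)$ for small $t\ge0$ which is analytic in $t$ and satisfies $\xi(0)=\hat\xi$.*

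*Proof.* Lemma 2.4 gives a solution $(t(\tau),\xi(\tau))$ with $t(\tau)>0$ for small $\tau>0$. After an analytic change of parameter, $t=\tau^r$. Apply Proposition 3.2 with $\Pi$ equal to the whole space. □

The next theorem allows a different order of approximation in each coordinate. This is essential in Section 4, where $x$ is known only to first order and the values of the maps are known to order $m$.

**Theorem 3.4.** *Let $Q\subset R^N$ be smoothly representable at $\hat q$. Let $P=(P^1,\dots,P^N)$ be a polynomial arc with $P(0)=\hat q$, and let $m_1,\dots,m_N$ be positive integers. Suppose that $t_k\to0^+$ and that points $q_k\in Q$ satisfy*

$$q_k^\nu=P^\nu(t_k)+o(t_k^{m_\nu}),\qquad\nu=1,\dots,N.$$

*Then there is an analytic arc $q$ lying in $Q$ such that*

$$q^\nu(t)=P^\nu(t)+O(t^{m_\nu+1}),\qquad\nu=1,\dots,N.\tag{3.3}$$

*Proof.* We use the notation of Definition 2.2. Passing to a subsequence, we may assume that all $q_k$ lie in one piece (2.2), with auxiliary vectors $\omega_k\to\hat\omega$. Put $m=\max_\nu m_\nu$, and let $\tilde b_j$ be the Taylor polynomial of $b_j$ of degree $m$ at $\hat q$. Since $q_k-\hat q=O(t_k)$, we have $\tilde b_j(q_k)\le O(t_k^{m+1})$.

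It follows that $(0,0,\hat q,\hat\omega)$ is in the closure of the set of all $(t,\varepsilon,q,\omega)$ satisfying

$$t>0,\quad\varepsilon>0,\quad(q,\omega)\in\Pi,\quad a_i(q,\omega)\le0,\quad\tilde b_j(q)\le\varepsilon t^m,\quad|q^\nu-P^\nu(t)|\le\varepsilon t^{m_\nu}.$$

By Lemma 2.4 and a change of parameter, this system has a solution $(\varepsilon,q,\omega)(t)$ which is a convergent power series in some $t^{1/r}$ and tends to $(0,\hat q,\hat\omega)$. Along it $q(t)-\hat q=O(t)$, and hence $b_j(q(t))\le o(t^m)$.

Apply Proposition 3.2 to $\xi=(q,\omega)$. The $a_i$ are of type (ii). The functions $b_j$ and $\pm(q^\nu-P^\nu(t))$ are of type (i), with exponents $m$ and $m_\nu$, respectively. We obtain an analytic arc $\bar q$ which lies in $Q'$, satisfies (3.3), and has $b_j(\bar q(t))\le O(t^{m+1})$.

Since $Q'$ and the $b_j$ are convex and $b_j(q^\circ)<0$, the arc

$$q(t)=(1-Kt^{m+1})\bar q(t)+Kt^{m+1}q^\circ$$

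lies in $Q$ when the constant $K$ is large. It still satisfies (3.3). □

As a first consequence, the $M$-tangent derivatives of a smoothly representable map exist to every order.

**Proposition 3.5.** *Let $\mathrm{epi}F$ be convex and smoothly representable at $\hat q=(\hat x,\hat y)$, and let $\hat x\in\mathrm{int}\,\mathrm{dom}F$.*

(i) *For every $\varepsilon>0$, the point $(\hat x,\hat y+\varepsilon e)$ is interior to $\mathrm{epi}F$. There is $L>0$ such that*

$$(x+h,\,y+L\|h\|e)\in\mathrm{epi}F\tag{3.4}$$

*for all $(x,y)\in\mathrm{epi}F$ near $\hat q$ and all small $h\in X$.*

(ii) *The graph of $M^{(m)}F(\hat q,q_1,\dots,q_{m-1})$ equals $T^{(m)}(\mathrm{epi}F,\hat q,q_1,\dots,q_{m-1})$. It consists exactly of those $q_m$ for which some analytic arc $\hat q+tq_1+\cdots+t^mq_m+O(t^{m+1})$ lies in $\mathrm{epi}F$.*

(iii) *This graph is convex and stable under addition of $\{0\}\times C$. If it is nonempty, then the derivative has domain $X$. For each of its points $q_m$, the derivative $M^{(m+1)}F(\hat q,q_1,\dots,q_m)$ also has domain $X$.*

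*Proof.* (i) Take a simplex $S$ with vertices $x_i\in\mathrm{dom}F$ and with $\hat x\in\mathrm{int}S$. For large $K$ we have $\hat y+(K-1)e\in F(x_i)+C$ for all $i$. Then $S\times(\hat y+(K-1)e+C)\subset\mathrm{epi}F$, so $\mathrm{epi}F$ contains a ball of some radius $2\delta$ about $(\hat x,\hat y+Ke)$. The first assertion follows by convexity.

Let $(x,y)\in\mathrm{epi}F$ be at distance less than $\delta$ from $\hat q$, and let $0<\|h\|<\delta$. The point $(x+\delta h/\|h\|,y+Ke)$ lies in that ball. Its convex combination with $(x,y)$, with weight $\|h\|/\delta$, gives (3.4) with $L=K/\delta$.

(ii) The graph is contained in the contingent set by definition. By Theorem 3.4, each point $(u,v)$ of the contingent set is the $m$th coefficient of an analytic arc $(x(t),y(t))$ of the stated form. Given such an arc and sequences $t_k\to0^+$, $u'_k\to u$, the first component in (2.1) is $x(t_k)+h_k$ with $h_k=o(t_k^m)$. By (3.4), the second component can be taken to be $y(t_k)+L\|h_k\|e$. Thus $(u,v)$ belongs to the graph.

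(iii) The first assertion follows by taking convex combinations of arcs and by adding $t^m(0,c)$ with $c\in C$; compare [17, Proposition 3.7]. If $(u,v)$ is in the graph, then (3.4) with $h=t^m(u'-u)$ shows that $(u',v+L\|u'-u\|e)$ is in the graph for every $u'\in X$. Finally, the coefficient of $t^{m+1}$ of the arc in (ii) belongs to the graph of the next derivative. □

## 4 Higher-Order Kuhn-Tucker Optimality Conditions

Let $F:X\to2^Y$ and $G:X\to2^Z$. We study the problem

$$\text{(VP)}\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$

Its feasible set is $\hat E=\{x:(x,0)\in\mathrm{epi}G\}$. Fix $\hat x\in\hat E$ and $\hat y\in F(\hat x)$. We use the following assumptions.

- **(A1)** The sets $\mathrm{epi}F$ and $\mathrm{epi}G$ are convex, and they are smoothly representable at $(\hat x,\hat y)$ and $(\hat x,0)$, respectively.
- **(A2)** $\hat x\in\mathrm{int}\,\mathrm{dom}F\cap\mathrm{int}\,\mathrm{dom}G$.
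- **(A3)** There are $x^\circ\in X$ and $z^\circ\in G(x^\circ)\cap(-\mathrm{int}D)$ (Slater's condition).

Under (A1)–(A3), the set $\hat E$ has interior points arbitrarily close to $\hat x$. To see this, apply (3.4) for $G$ at points of the segment from $(\hat x,0)$ to $(x^\circ,z^\circ)$.

**Definition 4.1.** Put

$$\theta(x)=\inf\{\lambda:\hat y+\lambda e\in F(x)+C\},\qquad\mu_m=\liminf_{x\to\hat x,\ x\in\hat E\setminus\{\hat x\}}\frac{\theta(x)}{\|x-\hat x\|^m}.$$

The pair $(\hat x,\hat y)$ is a *strict minimizer of order $m$* of (VP) if $\mu_m>0$.

Since $e\in\mathrm{int}C$, the positive part of $\theta(x)$ is comparable to the distance from $\hat y$ to $F(x)+C$. Hence $\mu_m>0$ is the usual growth requirement in strict efficiency [6], and $\mu_m$ is the best growth constant.

Under (A1)–(A3), a strict minimizer is a weak minimizer, that is, $(F(\hat E)-\hat y)\cap(-\mathrm{int}C)=\emptyset$. Otherwise $\theta(x)<0$ at some feasible $x$. By moving $x$ slightly towards another feasible point of $\mathrm{dom}F$, we may assume that $x\ne\hat x$. Convexity then gives $\theta<0$ on $(\hat x,x]$, contrary to $\mu_m>0$.

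**Definition 4.2.** For $m\ge2$ and $U=(u_1,\dots,u_{m-1})\in X^{m-1}$, put

$$F_U=M^{(m)}F(\hat x,\hat y,u_1,0,\dots,u_{m-1},0),\qquad G_U=M^{(m)}G(\hat x,0,u_1,0,\dots,u_{m-1},0).$$

The tuple $U$ is *critical* if both derivatives have nonempty graphs. Let $\mathcal U_m$ be the set of critical tuples with $\|u_1\|=1$. For $U\in\mathcal U_m$, $s^*\in C^*$ and $k^*\in D^*$, define

$$\ell_U(s^*,k^*)=\inf\{s^*(v)+k^*(w):x\in X,\ v\in F_U(x),\ w\in G_U(x)\},$$

$$\kappa(U)=\sup\{\ell_U(s^*,k^*):s^*\in C^*,\ s^*(e)=1,\ k^*\in D^*\}.$$

The inequality $\ell_U(s^*,k^*)\ge0$ is the Kuhn-Tucker inequality of [17, Theorem 4.4], written for the equivalent constraint map $G+D$. That paper also allows a base value $\hat z\in G(\hat x)\cap(-D)$ and directions $v_i\in-C$, $w_i\in-D$. The derivatives for those choices are contained in $F_U$ and $G_U$, so the inequality used here implies all of those versions.

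**Theorem 4.3** (Kuhn-Tucker necessary optimality condition)**.** *Suppose that* (A1)–(A3) *hold, $m\ge2$ and $U\in\mathcal U_m$. Then $\mu_m\le\kappa(U)<+\infty$, and the supremum defining $\kappa(U)$ is attained.*

*Proof.* By Proposition 3.5, the maps $F_U$ and $G_U$ have convex graphs and domain $X$. Take $(u,w)\in\mathrm{graph}G_U$ and a corresponding analytic arc in $\mathrm{epi}G$. Its convex combination with $(x^\circ,z^\circ)$, with weight $Kt^m$, shows that

$$w+Kz^\circ\in G_U(u+K(x^\circ-\hat x)).$$

Taking $K$ large, we find $x''$ such that

$$G_U(x'')\cap(-\mathrm{int}D)\ne\emptyset.\tag{4.1}$$

In particular,

$$\lambda_0:=\inf\{\lambda:\lambda e\in F_U(x)\text{ and }0\in G_U(x)\text{ for some }x\}<+\infty.$$

We first prove that $\mu_m\le\lambda_0$. Let $\lambda e\in F_U(x)$ and $0\in G_U(x)$. There is an analytic arc $(x(t),z(t))$ in $\mathrm{epi}G$ with

$$x(t)=\hat x+tu_1+\cdots+t^{m-1}u_{m-1}+t^mx+O(t^{m+1}),\qquad z(t)=O(t^{m+1}).$$

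Combine it with $(x^\circ,z^\circ)$, with weight $Kt^{m+1}$. For large $K$ the second component belongs to $-D$. Hence the first component $\tilde x(t)=x(t)+O(t^{m+1})$ is feasible.

By the definition of $F_U$, for $t_k\to0^+$ there are $v_k\to\lambda e$ with $(\tilde x(t_k),\hat y+t_k^mv_k)\in\mathrm{epi}F$. Since $e\in\mathrm{int}C$, this gives $\theta(\tilde x(t_k))\le(\lambda+o(1))t_k^m$. As $\|\tilde x(t)-\hat x\|/t\to1$, we obtain $\mu_m\le\lambda$.

It remains to show that $\kappa(U)=\lambda_0$, with attainment. Clearly $\kappa(U)\le\lambda_0$, so we may assume that $\lambda_0$ is finite. We use a separation argument, as in [17]. The convex set

$$\{(v-\lambda_0e,w):x\in X,\ v\in F_U(x),\ w\in G_U(x)\}$$

does not meet $(-\mathrm{int}C)\times(-\mathrm{int}D)$. Indeed, a common point would give $(\lambda_0-\varepsilon)e\in F_U(x)$ and $0\in G_U(x)$ for some $\varepsilon>0$. Hence there is a nonzero pair $(s^*,k^*)\in C^*\times D^*$ with

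$$\ell_U(s^*,k^*)\ge\lambda_0s^*(e).$$

By (4.1), $s^*\ne0$. Dividing by $s^*(e)>0$ completes the proof. □

The converse depends on applying Theorem 3.4 to the objective and the constraint simultaneously.

**Lemma 4.4.** *Suppose that* (A1) *and* (A2) *hold. Let $m\ge1$ be an integer and let $c\ge\mu_m$ be a real number. Then there are analytic arcs $x,y,z$ such that $(x,y)$ lies in $\mathrm{epi}F$, $(x,z)$ lies in $\mathrm{epi}G$, and*

$$x(0)=\hat x,\qquad\|x'(0)\|=1,\qquad y(t)=\hat y+ct^me+O(t^{m+1}),\qquad z(t)=O(t^{m+1}).$$

*If $m\ge2$ and $u_i$ denotes the coefficient of $t^i$ in $x(t)$, then $U=(u_1,\dots,u_{m-1})\in\mathcal U_m$ and*

$$\ell_U(s^*,k^*)\le c\,s^*(e)\quad\text{for all }(s^*,k^*)\in C^*\times D^*.\tag{4.2}$$

*Proof.* We first check that

$$Q=\{(x,y,z):(x,y)\in\mathrm{epi}F,\ (x,z)\in\mathrm{epi}G\}$$

is smoothly representable at $(\hat x,\hat y,0)$. Combine the two representations, keeping their auxiliary variables separate. It remains to find a point $q^\circ$, and we take $q^\circ=(\hat x,\hat y+\varepsilon e,\varepsilon e')$ with small $\varepsilon>0$.

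This point is interior to $Q$ by Proposition 3.5(i), so every function $b_j$ of either representation is nonpositive near it. If $b_j$ vanished there, convexity would make $b_j$ locally constant, and $0$ would be its minimum. This is impossible, since $b_j$ takes a negative value. Thus all $b_j$ are negative at $q^\circ$.

Choose $x_k\in\hat E\setminus\{\hat x\}$ such that

$$t_k:=\|x_k-\hat x\|\to0,\qquad(x_k-\hat x)/t_k\to u_1,\qquad\theta(x_k)/t_k^m\to\mu_m.$$

Put $\lambda_k=\max\{\theta(x_k),ct_k^m\}+t_k^{m+1}$. Then $(x_k,\hat y+\lambda_ke,0)\in Q$ and $\lambda_k=ct_k^m+o(t_k^m)$.

Apply Theorem 3.4 to $P(t)=(\hat x+tu_1,\hat y+ct^me,0)$, with order $1$ in the coordinates of $X$ and order $m$ in those of $Y$ and $Z$. This gives the required arcs. For $m\ge2$, Proposition 3.5(ii) yields $ce\in F_U(u_m)$ and $0\in G_U(u_m)$, which proves the last assertion. □

**Theorem 4.5** (Kuhn-Tucker sufficient optimality condition)**.** *Suppose that* (A1) *and* (A2) *hold and $m\ge2$. If for every $U\in\mathcal U_m$ there are $s^*\in C^*$ and $k^*\in D^*$ with $\ell_U(s^*,k^*)>0$, then $(\hat x,\hat y)$ is a strict minimizer of order $m$ of* (VP).

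*Proof.* If $\mu_m\le0$, then Lemma 4.4 with $c=0$ gives $U\in\mathcal U_m$ such that $\ell_U(s^*,k^*)\le0$ for all multipliers. This contradicts the hypothesis. □

We can now state the main result.

**Theorem 4.6** (No-gap Kuhn-Tucker condition)**.** *Suppose that* (A1)–(A3) *hold, and let $m\ge2$ be an integer. The pair $(\hat x,\hat y)$ is a strict minimizer of order $m$ of* (VP) *if and only if, for every $U\in\mathcal U_m$, there are $s^*\in C^*\setminus\{0\}$ and $k^*\in D^*$ such that*

$$\inf_{x\in X}\big(s^*(F_U(x))+k^*(G_U(x))\big)>0.\tag{4.3}$$

*Moreover, with the convention $\inf\emptyset=+\infty$,*

$$\mu_m=\inf_{U\in\mathcal U_m}\kappa(U),\tag{4.4}$$

*and this infimum is attained whenever it is finite.*

*Proof.* The equivalence follows from Theorems 4.3 and 4.5. Theorem 4.3 also gives $\mu_m\le\kappa(U)$ for all $U\in\mathcal U_m$. For each real $c\ge\mu_m$, inequality (4.2) provides $U\in\mathcal U_m$ with $\kappa(U)\le c$. This proves (4.4). When $\mu_m$ is finite, the choice $c=\mu_m$ gives attainment. □

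**Corollary 4.7.** *Suppose that* (A1)–(A3) *hold and that $(\hat x,\hat y)$ is a strict minimizer of some order. Let $\nu$ be the least positive integer with $\mu_\nu>0$. Then $\mu_\nu<+\infty$. Consequently, growth fails for every real exponent smaller than $\nu$, and the exact order of growth is the integer $\nu$.*

*Proof.* If $\nu=1$, then (3.4) gives $\mu_1\le L$. If $\nu\ge2$, apply Lemma 4.4 with $m=\nu-1$ and $c=0$. The resulting arcs satisfy $y(t)-\hat y=O(t^\nu)$ and $z(t)=O(t^\nu)$. By Proposition 3.5(ii), $\mathcal U_\nu\ne\emptyset$. Theorem 4.3 now gives $\mu_\nu<+\infty$. □

For smooth multiobjective programs the condition takes the classical form, with a linear relation between the gradients.

**Corollary 4.8.** *Let $F=\{f\}$ and $G=\{g\}$, where all components $f_i,g_j$ are convex and $C^\infty$ on $X$. Let $C,D$ be the nonnegative orthants and $e=\mathbf 1$, and suppose that* (A3) *holds.*

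(i) *The pair $(\hat x,f(\hat x))$ is a strict minimizer of order $m\ge2$ if and only if the following holds. For every arc $\gamma(t)=\hat x+tu_1+\cdots+t^{m-1}u_{m-1}$ with $\|u_1\|=1$ and*

$$f_i(\gamma(t))-f_i(\hat x)\le O(t^m),\qquad g_j(\gamma(t))\le O(t^m)\quad\text{for all }i,j,\tag{4.5}$$

*there are multipliers $s_i,k_j\ge0$ with $\sum s_i=1$, which vanish for those functions in* (4.5) *that are not $O(t^m)$ in absolute value, such that $\mathcal L=\sum s_if_i+\sum k_jg_j$ satisfies*

$$\nabla\mathcal L(\hat x)=0,\qquad(\mathcal L\circ\gamma)^{(m)}(0)>0.$$

(ii) *The exact order of growth, when finite, is $1$ or an even integer.*

*Proof.* (i) Assumptions (A1) and (A2) hold by Example 2.3(a), and criticality is equivalent to (4.5). A function in (4.5) which is not $O(t^m)$ has a negative leading term of order less than $m$. It therefore imposes no restriction on the derivative. Thus $F_U(x)$ is defined by the inequalities

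$$v_i\ge\nabla f_i(\hat x)x+\frac{(f_i\circ\gamma)^{(m)}(0)}{m!}$$

for the remaining indices $i$, and likewise for $G_U(x)$. The infimum in (4.3) is finite exactly when the multipliers vanish as stated and $\nabla\mathcal L(\hat x)=0$. It then equals $(\mathcal L\circ\gamma)^{(m)}(0)/m!$. Apply Theorem 4.6.

(ii) Suppose that the exact order $\nu\ge3$ is odd. By the proof of Corollary 4.7, some $\gamma$ satisfies (4.5) with $m=\nu$. Put $1'=1$, and for $l\ge2$ let $l'$ be the least even integer with $l'\ge l$. We shall choose $\rho_2,\dots,\rho_{\nu-1}$, with $\rho_1=1$, so that

$$\tilde\gamma(t)=\hat x+\sum_{l=1}^{\nu-1}\rho_lt^{l'}u_l$$

satisfies (4.5) with $m=\nu+1$. Theorem 4.3 then gives $\mu_{\nu+1}<+\infty$, contrary to $\mu_\nu>0$.

Let $h$ be one of the functions $f_i-f_i(\hat x)$ or $g_j$. If $h(\hat x)<0$, there is nothing to check. Otherwise write $h(\hat x+w)=A(w)+E(w)$, where $A=\nabla h(\hat x)$ and $E$ is convex and nonnegative. Let $p$ be the least $l<\nu$ with $A(u_l)\ne0$, and put $p=\nu$ if there is none. From (4.5) we get $E(\gamma(t)-\hat x)=O(t^p)$, and also $A(u_p)<0$ if $p<\nu$. If $p=1$, then $h(\tilde\gamma(t))<0$ for small $t>0$. So assume that $p\ge2$.

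Give $\eta_l$ the weight $l\in\mathbb Z$. If the Taylor series of $E(\sum\eta_lu_l)$ is nonzero, its part of least weight $\beta$ is the convex polynomial $\lim t^{-\beta}E(\sum t^l\eta_lu_l)$. This polynomial is positive at $\mathbf 1$ by Lemma 3.1, so $\beta\ge p$. Hence the vanishing order $n_l$ of $s\mapsto E(su_l)$ satisfies $ln_l\ge p$.

Since $E\ge0$, each $n_l$ is even or infinite. Therefore $l'n_l\ge p'$, and equality implies $l'<p'$. By convexity,

$$E(\tilde\gamma(t)-\hat x)\le\frac1{\nu-1}\sum_lE\big((\nu-1)\rho_lt^{l'}u_l\big)=\pi t^{p'}+O(t^{p'+1}),$$

where $\pi$ depends only on the $\rho_l$ with $l'<p'$.

If $p=\nu$, this gives $h(\tilde\gamma(t))=O(t^{\nu+1})$. If $p<\nu$, it gives

$$h(\tilde\gamma(t))\le\big(\rho_pA(u_p)+\tilde\pi\big)t^{p'}+O(t^{p'+1}),$$

where $\tilde\pi$ depends only on the $\rho_l$ with $l'<p'$ and, when $p$ is odd, on $\rho_{p+1}$. Choosing the constants successively large in the order $\rho_2,\rho_4,\rho_3,\rho_6,\rho_5,\dots$ makes all these coefficients negative. □

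The following example illustrates Theorem 4.6 for a map which is not single-valued.

**Example 4.9.** Let $X=Y=R^2$ with the Euclidean norm, $C=R^2_+$, $e=(1,1)$, $D=R_+$, and

$$F(x)=\{(\omega^2,(x_2-\omega)^2):|\omega|\le1\},\qquad G(x)=\{x_1^2-x_2\}.$$

Assumptions (A1)–(A3) hold at $(\hat x,\hat y)=(0,0)$. Every $U\in\mathcal U_4$ has $u_1=(\pm1,0)$ and $u_2=(a,b)$ with $b\ge1$, and

$$F_U(x)=\{v\in R^2_+:\sqrt{v_1}+\sqrt{v_2}\ge b\}.$$

Hence $\kappa(U)=b^2/4$, which is attained at $s^*=(\frac12,\frac12)$, $k^*=0$. The tuple $((1,0),(0,1),0)$ is critical, so (4.4) gives $\mu_4=1/4$. Along every feasible segment issuing from $0$, however, $\theta(x)=x_2^2/4$ grows quadratically.

By Example 2.3(a), Theorem 4.6 applies to smooth convex data whenever the ordering cones are polyhedral and Slater's condition holds. We now show that this restriction on the constraint cone is necessary.

**Theorem 4.10.** *Let $K\subset R^k$ be an ordering cone, and put $D=R_+\times K$ and $C=R_+$. The following statements are equivalent.*

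(i) *The cone $K$ is polyhedral.*

(ii) *The equivalence in Theorem 4.6 holds for every $m\ge2$ and every problem with $F=\{f\}$ and $G=\{g\}$, where $f$ is convex, $g$ is $D$-convex, both are $C^\infty$, and* (A3) *holds.*

*If $K$ is not polyhedral, then sufficiency fails for $m=4$ and polynomial data.*

*Proof.* It remains to prove the last assertion. By Lemma 2.5, there are a linear map $A$ and a vector $b\in\mathrm{cl}A(K)\setminus A(K)$. For $x=(s,\sigma,w)\in R\times R\times R^k$, with Euclidean norms, define

$$f(x)=\sigma^4+\|w\|^4+\|Aw-\sigma b\|^2,\qquad g(x)=(s^2-\sigma,-w).$$

The constraints are $\sigma\ge s^2$ and $w\in K$. The convexity assumptions and (A3) hold. Let $(\hat x,\hat y)=(0,0)$.

Choose $w^{(i)}\in K$ with $Aw^{(i)}\to b$, and then $t_i\to0^+$ with $t_i\|w^{(i)}\|\to0$. The points $x^{(i)}=(t_i,t_i^2,t_i^2w^{(i)})$ are feasible, and they satisfy $\|x^{(i)}\|\ge t_i$ and $f(x^{(i)})=o(t_i^4)$. Thus $\mu_4=0$.

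Now let $U\in\mathcal U_4$, and write $u_l=(s_l,\sigma_l,w_l)$. Since $F_U$ has nonempty graph, we have $Aw_1=\sigma_1b$. As $\nabla f(0)=0$, it follows that $F_U(x)=[c,+\infty)$ for all $x$, where

$$c=\sigma_1^4+\|w_1\|^4+\|Aw_2-\sigma_2b\|^2.$$

Suppose that $c=0$. Then $\sigma_1=0$, $w_1=0$, $s_1^2=1$ and $Aw_2=\sigma_2b$. Since $G_U$ has nonempty graph, the constraints hold along $tu_1+t^2u_2+t^3u_3$ up to $O(t^4)$. Dividing them by $t^2$ gives $\sigma_2\ge1$ and $w_2\in K$. Hence $b=A(w_2/\sigma_2)\in A(K)$, a contradiction.

Therefore $c>0$. So (4.3) holds for every $U\in\mathcal U_4$ with $s^*=1$ and $k^*=0$, although $\mu_4=0$. □

Two further examples concern the role of convexity and the integrality of the order.

**Example 4.11.** (a) Convexity cannot be omitted from Theorem 4.6. Let $F(x)=\{(x_2^2-x_1^3)^2\}$, $G(x)=\{-1\}$, $C=D=R_+$, $e=1$ and $\hat x=0$. Every $U\in\mathcal U_6$ has $u_1=(\pm1,0)$ and $\kappa(U)=1$. Yet the objective vanishes along $(t,t^{3/2})$.

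(b) Corollary 4.7 fails for second-order cone constraints. Minimize $x_4$ subject to

$$x_1^2\le x_2,\qquad x_3^2\le x_4,\qquad x_2^2\le x_3x_4,\qquad x_3\ge0.$$

The feasible set is convex and has strictly feasible points. On it we have $x_3\le x_4^{1/2}$, $x_2\le x_4^{3/4}$ and $|x_1|\le x_4^{3/8}$, with equality along $(t,t^2,t^{4/3},t^{8/3})$. Hence the exact order of growth at $0$ is $8/3$.

## 5 Conclusions

For finite-dimensional convex set-valued problems satisfying (A1)–(A3), we obtained the identity

$$\liminf_{x\to\hat x,\ x\in\hat E\setminus\{\hat x\}}\frac{\theta(x)}{\|x-\hat x\|^m}=\inf_{U\in\mathcal U_m}\ \max_{\substack{s^*\in C^*,\ s^*(e)=1\\k^*\in D^*}}\ \inf_{x\in X}\big(s^*(F_U(x))+k^*(G_U(x))\big)$$

for every integer $m\ge2$, with the outer infimum attained when it is finite. In this class, the Kuhn-Tucker condition with separated $M$-tangent derivatives therefore has no gap at any order. The reason is Theorem 3.4, which replaces an arbitrary sequence by an analytic arc in the same parameter without loss in the order of approximation. Example 4.11 and Theorem 4.10 show that the conclusion can fail for nonconvex polynomial data, and that it fails for every constraint cone $R_+\times K$ with $K$ nonpolyhedral.
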